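# A Sharp Curse of Dimensionality for Efficient Estimation of Margins in Gaussian Copula Models

Claude

*Autonomous unpublished manuscript*

## Abstract

In a semiparametric copula model of fixed dimension, the sieve maximum likelihood estimator (MLE) of Chen, Fan and Tsyrennikov (2006) can estimate a margin more precisely than the empirical distribution function. We determine how much of this gain any estimator can realize when the dimension $m$ and the sample size $n$ satisfy $m/n\to\gamma$. We consider Gaussian copulas with unknown continuous margins and an unknown correlation matrix whose condition number may grow slowly. The variable of interest has a given multiple correlation with the others, but only a small correlation with each. On this class we find the exact asymptotic minimax variance for every $\gamma>0$. The semiparametric efficiency bound is uniformly attainable if and only if $\gamma=0$. For $\gamma\ge1$ the empirical distribution function is asymptotically minimax, however large the multiple correlation. For $\gamma<1$ a cross-fitted rank correction to it approaches the minimax variance. When the other margins are normal, the MLE over a sufficiently rich, fixed and correctly specified sieve is worse than the empirical distribution function for $\gamma$ near one.

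KEY WORDS: Gaussian copula; Minimax lower bound; Proportional asymptotics; Semiparametric efficiency

## 1 Introduction

Suppose that $(X_{1i},\dots,X_{mi})$, $i=1,\dots,n$, are independent observations with continuous margins $F_1,\dots,F_m$ and a Gaussian copula. With $Y_i=\Phi^{-1}(F_1(X_{1i}))$ and $W_i=(\Phi^{-1}(F_j(X_{ji})))_{j=2}^m$, this means that

$$
\begin{pmatrix}Y_i\\ W_i\end{pmatrix}\sim N(0,R),\qquad R=\begin{pmatrix}1&r^\top\\ r&\Sigma\end{pmatrix}. \tag{1}
$$

The correlation matrix $R$ and all margins are unknown. We wish to estimate $F_1(x)$.

Chen, Fan and Tsyrennikov (2006), henceforth CFT, give two arguments for semiparametric copula models. First, all unknown functions are univariate, so the models escape the curse of dimensionality. Second, the dependence can be used to improve on the empirical cdf $F_{n1}(x)$, and their sieve MLE does so efficiently. Their theory is for fixed $m$. We ask whether the second advantage survives in high dimension.

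Let $u=\Phi(z)$ be the value of $F_1(x)$, and let $H_0,H_1,\dots$ be the orthonormal Hermite polynomials. The answer is expressed through

$$
V(J)=\phi(z)^2\Big\{1+\frac{z^2}{2}+\sum_{k\ge2}\frac{H_k(z)^2}{k+1+J}\Big\},\qquad J\ge0. \tag{2}
$$

This function decreases strictly from $V(0)=u(1-u)$, the asymptotic variance of $F_{n1}(x)$. Put $\rho^2=r^\top\Sigma^{-1}r$ and $\nu=\rho^2/(1-\rho^2)$. We study matrices $R$ for which each entry of $r$ is small and the condition number is subject to a slowly growing bound. For these matrices the efficiency bound of CFT tends to $V(\nu)$, whatever the dimension. We prove that when $m/n\to\gamma>0$ the minimax variance tends instead to $V(J_\gamma)$, where

$$
J_\gamma=\frac{(1-\gamma)_+\,\nu^2}{\nu+\gamma}. \tag{3}
$$

Thus part of the efficiency gain is lost for every $\gamma>0$, and all of it is lost for $\gamma\ge1$. The ratio $J_\gamma/(1+J_\gamma)$ is the limiting squared *out-of-sample* correlation between $Y$ and its least squares predictor from $W$. It takes the place of $\rho^2=\nu/(1+\nu)$ in the classical bound.

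Earlier efficiency results for copula margins concern fixed dimension. Bickel et al. (1993) characterize information bounds. Segers, van den Akker and Werker (2008) treat a known smooth copula, and Einmahl and van den Akker (2011) obtain faster rates under a nonsmooth one. Medovikov, Panchenko and Prokhorov (2024) treat parametric margins with an unknown copula. For Gaussian copulas, Klaassen and Wellner (1997), Hoff, Niu and Wellner (2014) and Segers, van den Akker and Werker (2014) study efficiency for the correlations. High-dimensional work such as Liu et al. (2012) and Cai and Zhang (2018) focuses on sparse graphs and regression coefficients. We know of no earlier lower bound for a margin that improves on the classical one.

The closest analogues lie outside the copula literature. Bekker (1994) found variance inflation with proportionally many instruments, and Hahn (2002) and Chioda and Jansson (2009) studied optimality in that setting. Jiang et al. (2022) and Celentano and Wainwright (2023) analyze estimators of treatment effects and missing-data means in proportional dimension. Robins and Ritov (1997) stress that information bounds need not be uniformly attainable. Two of our devices are borrowed. Cross-fitting goes back at least to Schick (1986). The triangular form of our least favorable prior is suggested by the invariance argument of Giri, Kiefer and Stein (1963) for Hotelling's test.

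Section 2 constructs the estimator. Section 3 gives the classical bound in closed form and states the minimax theorem. Section 4 treats two kinds of prior restriction, and Section 5 evaluates the variances numerically. The proofs are in Appendix A, except for the analysis of the MLE, which is in Appendix B.

## 2 The Cross-Fitted Estimator

### 2.1 Hermite Expansion of the Empirical Cdf

Write $\|\cdot\|_q$ for the $L^q$ norm under the relevant normal law, $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ for the operator norm. Let $\mathcal H$ be the Gaussian Sobolev space of functions $h=\sum_kh_kH_k$ with finite squared norm
$$\|h\|_2^2+\|h'\|_2^2=\sum_k(k+1)h_k^2.$$
Point evaluation is continuous on $\mathcal H$, and $C_c^\infty$ is dense in it.

Integration by parts gives the $L^2$ expansion

$$
1\{Y\le z\}-u=-\phi(z)\sum_{k\ge0}H_k(z)\frac{H_{k+1}(Y)}{\sqrt{k+1}}. \tag{4}
$$

Parseval's identity shows that $V(0)=u(1-u)$. Since $H_2$ and $H_3$ have no common zero, $V$ is strictly decreasing.

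By (4), the error of the empirical cdf is a combination of the uncorrelated variables
$$
\zeta_k=\frac1{\sqrt n}\sum_{i=1}^n\frac{H_{k+1}(Y_i)}{\sqrt{k+1}},\qquad \operatorname{Var}\zeta_k=\frac1{k+1}.
$$
Our estimator predicts $\zeta_2,\dots,\zeta_K$ from the ranks and removes the predicted error.

### 2.2 Construction

Fix integers $K,B\ge2$. Divide the observations into $B$ folds of size $N=\lfloor(n-n^{9/10})/B\rfloor$ and a pilot sample $I_0$ of size $n_0=n-BN$.

1. Transform coordinate $j$ of every observation outside $I_0$ by
$$\hat g_j(t)=\Phi^{-1}\Big(\frac{1+\#\{i\in I_0:X_{ji}\le t\}}{n_0+2}\Big).$$
Call the transformed observations $(\tilde Y_i,\hat W_i)$.
2. For each fold $l$, let $\hat\beta_l$ be the slope vector in the least squares regression, with intercept, of $\tilde Y$ on $\hat W$ over the other folds.
3. For $i$ in fold $l$, let $T_i$ be $\hat\beta_l^\top\hat W_i$ minus its average over that fold. Put $\hat Y_i=\Phi^{-1}(\mathrm{rank}_i/(N+1))$, where $\mathrm{rank}_i$ is the rank of $X_{1i}$ within the fold.

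Define
$$
\hat u_k=\frac1n\sum_{i\notin I_0}H_k(\hat Y_i)T_i,\qquad \hat b=\hat u_1,\qquad \hat v=\frac1n\sum_{i\notin I_0}T_i^2,\qquad \hat z=\Phi^{-1}(F_{n1}(x)).
$$
The estimator is

$$
\hat F_{K,B}(x)=F_{n1}(x)+\phi(\hat z)\sum_{k=2}^K H_k(\hat z)\,\frac{\hat b\,\hat u_k}{(k+1)\hat v-k\hat b^2}. \tag{5}
$$

The correction is set to zero if it is undefined. Neither $\nu$ nor $u$ is used in the construction.

## 3 Efficiency Bounds in Fixed and Growing Dimension

Fix $x\in\mathbb R$, $u=\Phi(z)\in(0,1)$ and $\nu\in(0,\infty)$. Fix also a sequence $\Lambda_n\to\infty$ with $\Lambda_n=n^{o(1)}$. Put $p=m-1$ and
$$\nu(R)=\frac{r^\top\Sigma^{-1}r}{1-r^\top\Sigma^{-1}r}=(R^{-1})_{11}-1.$$

**Assumption 1.** $m/n\to\gamma\in[0,\infty]$.

**Assumption 2.** The distribution belongs to the class $\mathcal P_n$ of models (1) such that:

1. the margins are continuous and $|F_1(x)-u|\le n^{-1/4}$;
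2. $|\nu(R)-\nu|\le n^{-1/4}$;
3. the eigenvalues of $R$ lie in $[1/\Lambda_n,\Lambda_n]$;
4. $\max_j|r_j|\le n^{-1/4}$.

### 3.1 The Classical Bound

Equation (19) of CFT defines the efficiency bound $\|v^*\|^2$ for $F_1(x)$ by a variational problem. They note that no explicit solution was available even for the Gaussian copula. Let $\circ$ denote the entrywise product of matrices.

**Proposition 1.** *In model (1), with $R$ positive definite and $F_1(x)=u$,*
$$
\|v^*\|^2=\phi(z)^2\Big\{1+\frac{z^2}2+\sum_{k\ge2}H_k(z)^2\big[(kI+R^{-1}\circ R^{\circ k})^{-1}\big]_{11}\Big\}.
$$
*This equals $V(\nu)+o(1)$ uniformly over such models in $\mathcal P_n$, for any sequence of dimensions.*

### 3.2 The Minimax Variance

Let
$$
\mathcal M(\mathcal P_n)=\inf_{\hat F}\ \sup_{P\in\mathcal P_n}\ n\,E_P\{\hat F-F_1(x)\}^2,
$$
where the infimum is over all estimators. Set $J_\infty=0$.

**Theorem 1.** *Suppose that Assumption 1 holds. If $\gamma>0$, then*
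$$\lim_{n\to\infty}\mathcal M(\mathcal P_n)=V(J_\gamma)>V(\nu).$$
*In particular, the limit is $u(1-u)$ for $\gamma\ge1$. If $\gamma=0$ and the classes are nonempty, then $\limsup_n\mathcal M(\mathcal P_n)\le V(\nu)$.*

**Discussion of assumptions.** Assumption 2(2) keeps the model away from independence, where the absence of a gain would be trivial. Assumption 2(3) shows that the loss is not caused by rapidly degenerating matrices. Indeed, the proof shows that for each $\epsilon>0$ a constant bound on the condition number suffices for the lower bound $V(J_\gamma)-\epsilon$.

Assumption 2(4) spreads the dependence over many variables, and we use it in the upper bound. The lower bound passes to every larger class. Hence for $\gamma\ge1$ the empirical cdf remains asymptotically minimax when Assumptions 2(3) and 2(4) are dropped.

### 3.3 Asymptotic Normality of the Estimator

Define
$$
V_K(J)=u(1-u)-\phi(z)^2\sum_{k=2}^KH_k(z)^2\Big(\frac1{k+1}-\frac1{k+1+J}\Big).
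$$

**Theorem 2.** *Suppose that Assumption 1 holds and $\gamma_B:=\gamma B/(B-1)<1$. Along every sequence $P_n\in\mathcal P_n$,*
$$
\sqrt n\{\hat F_{K,B}(x)-F_1(x)\}\Rightarrow N\big(0,V_K(J_{\gamma_B})\big),
$$
*and $\hat J=\hat b^2/(\hat v-\hat b^2)$ tends to $J_{\gamma_B}$ in probability.*

Substituting $\hat z$ and $\hat J$ in $V_K$ therefore estimates the asymptotic variance consistently. As $K,B\to\infty$, this variance tends to $V(J_\gamma)$.

## 4 Models with Prior Restrictions

### 4.1 A Copula with $m-1$ Parameters

The unrestricted copula has of order $m^2$ parameters. A loss persists when their number is only linear in $m$. Let $\mathcal P_n^*$ be the subclass of $\mathcal P_n$ in which $X_2,\dots,X_m$ are conditionally independent given $X_1$. Equivalently, $\Sigma=rr^\top+\operatorname{diag}(1-r_j^2)$.

**Proposition 2.** *Under Assumption 1 with $\gamma\in(0,\infty]$,*
$$\lim_{n\to\infty}\mathcal M(\mathcal P_n^*)=V\Big(\frac{\nu^2}{\nu+\gamma}\Big).$$

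This separates the two costs in (3). Estimating the correlations with $X_1$ reduces $\nu$ to $\nu^2/(\nu+\gamma)$. Estimating the remaining dependence contributes the factor $(1-\gamma)_+$.

### 4.2 Models with Parametric Margins

Suppose now that $F_2,\dots,F_m$ are known to be normal, with unknown means and variances. The matrix $R$ is unrestricted.

**Proposition 3.** *In this model the classical bound at $F_1(x)=u$ is exactly $V(\nu(R))$. Theorem 1 holds unchanged for the corresponding subclass of $\mathcal P_n$.*

Here we can also describe maximum likelihood. Let $\mathcal S$ be the span of the constants, the identity and finitely many functions in $C_c^\infty$. Use the sieve $\{\Phi\circ g:g\in\mathcal S,\ g'>0\}$ for $F_1$, and maximize the likelihood jointly over all parameters. We take the true margin to be $\Phi$, so there is no approximation error and $x=z$.

**Proposition 4.** *Suppose that $m/n\to\gamma<1$, $\nu(R)\to\nu$ and $F_1=\Phi$. For fixed $\mathcal S$, the MLE of $F_1(x)$ is root-$n$ asymptotically normal with mean zero. As $\mathcal S$ increases to a dense subspace of $\mathcal H$, its asymptotic variance tends to*

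$$
V(\nu)+\frac{\gamma(1+\nu)}{1-\gamma}\,\phi(z)^2\sum_{k\ge2}\frac{H_k(z)^2}{(k+1+\nu)^2}. \tag{6}
$$

**Remark 1.** Expression (6) diverges as $\gamma\uparrow1$. Maximum likelihood can thus be worse than the empirical cdf by an arbitrarily large factor in a correctly specified model. The proposition concerns an iterated limit and a sieve for the transformation $g$. We make no claim about the square-root density sieves of CFT with all $m$ margins unknown, beyond the lower bound in Theorem 1.

## 5 Numerical Comparison

At the median, the identity $\sum_kH_k(0)^2t^k=(1-t^2)^{-1/2}$ gives
$$
\frac{V(J)}{V(0)}=\frac2\pi\Big\{\frac J{1+J}+\int_0^{\pi/2}\sin^Jt\,dt\Big\}.
$$
Table 1 evaluates the limiting formulas for $\rho^2=0.8$; it is not a simulation. Maximum likelihood falls behind the empirical cdf at about $\gamma=0.6$, where a gain is still available.

**Table 1: Asymptotic variance relative to the empirical cdf ($u=1/2$, $\nu=4$)**

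| $\gamma$ | 0.25 | 0.5 | 0.75 | 0.9 | 1 |
|---|---|---|---|---|---|
| Classical bound | 0.88 | 0.88 | 0.88 | 0.88 | 0.88 |
| Minimax, $m-1$ parameters | 0.89 | 0.89 | 0.89 | 0.90 | 0.90 |
| Minimax, unrestricted | 0.91 | 0.93 | 0.96 | 0.98 | 1.00 |
| MLE, formula (6) | 0.91 | 0.96 | 1.12 | 1.59 | – |

## Appendix A. Mathematical Proofs

We use four standard facts. The letter $C$ denotes constants that do not depend on $n$.

**(T1)** If $(\xi_1,\xi_2)$ is standard bivariate normal with correlation $\varrho$, then $EH_k(\xi_1)H_l(\xi_2)=\varrho^k1\{k=l\}$. Schur's inequality $\|\Sigma^{\circ k}\|\le\|\Sigma\|$, $k\ge1$, then gives
$$\operatorname{Var}\sum_jf_j(W_{ji})\le\|\Sigma\|\sum_j\operatorname{Var}f_j(W_{ji}).$$

**(T2)** The singular values of an $N\times d$ standard normal matrix, $d\le N$, lie within $\sqrt d+t$ of $\sqrt N$ with probability at least $1-2e^{-t^2/2}$ (Davidson and Szarek, 2001).

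**(T3)** Consider a smooth one-parameter family with Fisher information $\mathcal I(t)$. Give $t$ the prior density $a^{-1}\cos^2(\pi t/2a)$ on $[-a,a]$. By the van Trees inequality, every estimator of a smooth function $\psi(t)$ has Bayes squared error at least $\{E\psi'(t)\}^2/\{E\mathcal I(t)+\pi^2/a^2\}$ (Gill and Levit, 1995).

**(T4)** Independent centered variables satisfy $E|\sum_i\xi_i|^{3/2}\le2\sum_iE|\xi_i|^{3/2}$ (von Bahr and Esseen, 1965).

### Proof of Proposition 1

Let $\xi\sim N(0,R)$. CFT index the marginal scores by functions $b_j\in L^2[0,1]$ with integral zero. Write $b_j(\Phi(w))=f_j'(w)-wf_j(w)$. This is an isometric correspondence with $f_j\in\mathcal H$, because $H_k'-wH_k=-\sqrt{k+1}H_{k+1}$. The marginal score becomes
$$
s_f=\sum_{j=1}^m\{f_j'(\xi_j)-f_j(\xi_j)(R^{-1}\xi)_j\},
$$
and the corresponding derivative of $F_1(x)$ is $\phi(z)f_1(z)$.

For polynomials, integration by parts gives $E\{g(\xi)s_f\}=-\sum_jE\{f_j\partial_jg\}$. Expand $f_j=\sum_k\alpha_{kj}H_k$. Two applications of this identity, followed by (T1), yield
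$$
Es_f^2=\sum_j\|f_j'\|_2^2+\sum_{j,l}(R^{-1})_{jl}E\{f_j(\xi_j)f_l(\xi_l)\}
=\sum_{k\ge0}\alpha_k^\top(kI+R^{-1}\circ R^{\circ k})\alpha_k .
$$
The formula extends to $\mathcal H^m$ by continuity. In particular, different degrees are orthogonal.

Degrees $k=0,1$ and the copula scores together span the scores of the full $m$-variate normal model. These have affine gradients, so they are orthogonal to all degrees $k\ge2$. Their contribution to the bound is the normal-model value $\phi(z)^2(1+z^2/2)$. Maximizing over each remaining $\alpha_k$ and adding the orthogonal contributions proves the formula.

The matrix $R^{-1}\circ R^{\circ k}$ is positive semidefinite. Taking a Schur complement shows that the $(1,1)$ entry in the proposition is $\{k+1+\nu(R)-\epsilon_k\}^{-1}$. On $\mathcal P_n$, for all $k\ge2$,
$$0\le\epsilon_k\le k^{-1}\sum_{j\ge2}(R^{-1})_{1j}^2r_j^{2k}\le\Lambda_n^2/n .$$
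This proves the second assertion. □

### Proof of Theorem 1: lower bound

**Step 1: a submodel.** By translation, take $x=z$. Fix $\tau>0$ and $h\in C_c^\infty$. Write $h(w)=h_0+h_1w+h_\perp(w)$, with $h_\perp$ orthogonal to $H_0$ and $H_1$. For $|t|\le\tau/\sqrt n$ and large $n$, let
$$g_t(w)=w+th(w),\qquad F_1=\Phi\circ g_t,\qquad \psi(t)=F_1(x)=\Phi(z+th(z)).$$
Define $y\in\mathbb R^n$ by
$$y_i=e^{-th_1}\{g_t(X_{1i})-th_0\}.$$
Thus $y_i$ is an affine function of $Y_i$. Let $\dot y$ be the derivative of $y$ in $t$ with the data held fixed. At $t=0$ we have $\dot y_i=h_\perp(X_{1i})$. Along any admissible sequence of values of $t$, in probability,

$$
|y|^2/n\to1,\qquad|\dot y|^2/n\to\|h_\perp\|_2^2,\qquad y^\top\dot y/n\to0. \tag{7}
$$

All moments of these three quantities are bounded.

Fix $0<\gamma'<\min(\gamma,1)$ and an integer $L$. Put $q=\lfloor\gamma'n/L\rfloor$ and $s_l=l\gamma'/L$, and define
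$$
c=\frac{\nu+\gamma'}{\gamma'(1+\nu)},\qquad S(s)=\frac{1-s}{1-cs},\qquad\lambda_l=\frac{S(s_l)-S(s_{l-1})}{\gamma'/L}.
$$
Here $1<c<1/\gamma'$, and $S$ increases from $S(0)=1$ to $S(\gamma')=1+\nu$.

Generate the other variables in $L$ blocks, each an $n\times q$ matrix, by

$$
\mathbf X_l=y\,a_l^\top+G_l+\mathbf X_{<l}\Gamma_l,\qquad l=1,\dots,L. \tag{8}
$$

The $G_l$ are independent standard normal matrices, and $\mathbf X_{<l}$ collects the earlier blocks. The remaining $p-Lq$ variables are independent standard normal. For fixed $(t,a,\Gamma)$, the observations are i.i.d. from a model (1) whose margins $2,\dots,m$ are normal.

Give $t$ the prior in (T3) on $[-\tau/\sqrt n,\tau/\sqrt n]$. Independently, let all entries of the $a_l$ and $\Gamma_l$ be independent, with laws $N(0,\lambda_l/n)$ and $N(0,\kappa_l/n)$ respectively. The constants $\kappa_l$ are chosen in Step 3.

**Step 2: the prior concentrates on $\mathcal P_n$.** Equation (8) can be written as $\mathbf X=(ya^\top+G)(I-\Gamma)^{-1}$, where $\Gamma$ is strictly block upper triangular. By (T2) and $\Gamma^L=0$, both $I-\Gamma$ and its inverse have norm at most $C$ with probability tending to one. Also $|a|^2=\nu+O_P(n^{-1/2})$.

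Hence the covariance matrix of $Y_i$ and the $i$th row of $\mathbf X$ has eigenvalues in $[1/C,C]$ with probability tending to one. The same holds for $R$.

Multiple correlation is invariant under invertible linear maps of the regressors, so $\nu(R)=e^{-2th_1}|a|^2$. The covariances with $Y_i$ are the entries of $e^{-th_1}a^\top(I-\Gamma)^{-1}$. Given $\Gamma$ on the event above, these are centered normal with variances at most $C/n$. Therefore $\max_j|r_j|=O_P(\sqrt{\log n/n})$.

Assumption 2 thus holds with prior probability tending to one. Projecting an estimator onto the range of $\psi$ does not increase its loss on the submodel, and makes $n$ times that loss bounded. Consequently $\mathcal M(\mathcal P_n)$ is at least $n$ times the Bayes risk, minus $o(1)$.

**Step 3: Fisher information of the mixture.** Integrate out $(a,\Gamma)$, and let $\mathcal I_n(t)$ be the resulting information. The first coordinate contributes
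$$n\big[E\{h'(Y)-Yh(Y)\}^2+o(1)\big]=n\Big\{\sum_k(k+1)h_k^2+o(1)\Big\}.$$
Given the first coordinate and the earlier blocks, the columns of $\mathbf X_l$ are independent with law
$$
N\big(0,\ M_l^{-1}+\lambda_lyy^\top/n\big),\qquad M_l=(I+\kappa_l\mathbf X_{<l}\mathbf X_{<l}^\top/n)^{-1},\quad M_1=I.
$$
The likelihood is therefore smooth in $t$. Its successive conditional scores are martingale differences, so their variances add.

Put
$$A_{11}=y^\top M_ly/n,\qquad A_{22}=\dot y^\top M_l\dot y/n,\qquad A_{12}=y^\top M_l\dot y/n.$$
A centered normal vector with covariance $\Omega$ has information $\frac12\operatorname{tr}\{(\Omega^{-1}\dot\Omega)^2\}$. By the Sherman–Morrison formula, the conditional information in one column is

$$
\frac{\lambda_l^2}{n^2}\big\{(y^\top\Omega^{-1}y)(\dot y^\top\Omega^{-1}\dot y)+(y^\top\Omega^{-1}\dot y)^2\big\}
\le\lambda_l^2\Big\{\frac{A_{11}A_{22}}{1+\lambda_lA_{11}}+A_{12}^2\Big\}. \tag{9}
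$$

The right side is at most $2\lambda_l^2|y|^2|\dot y|^2/n^2$, so it is uniformly integrable.

Let $Q_l$ project onto the orthogonal complement of the columns of $\mathbf X_{<l}$, with $Q_1=I$. For $l\ge2$,
$$\|M_l-Q_l\|=\{1+\kappa_l\,\sigma_{\min}(\mathbf X_{<l})^2/n\}^{-1}.$$
Projecting out $y$ and applying (T2) gives
$$\sigma_{\min}(ya_{<l}^\top+G_{<l})\ge(1-\sqrt{\gamma'})\sqrt n/2$$
with probability tending to one. Hence $\sigma_{\min}(\mathbf X_{<l})\ge\sqrt n/C$ with probability tending to one, where $C$ does not depend on $\kappa_l,\dots,\kappa_L$. Given $\epsilon>0$, we can thus choose the $\kappa_l$ successively so that

$$
P\big(\max_l\|M_l-Q_l\|\le\epsilon\big)\to1. \tag{10}
$$

We next claim that, with $s=s_{l-1}$, in probability,

$$
y^\top Q_ly/n\to1-cs,\qquad\dot y^\top Q_l\dot y/n\to(1-s)\|h_\perp\|_2^2,\qquad y^\top Q_l\dot y/n\to0. \tag{11}
$$

For $l=1$ this is (7). For $l\ge2$, condition on $a$ and rotate the columns of $ya_{<l}^\top+G_{<l}$. Their span is generated by $w=|a_{<l}|y+g$, with $g$ standard normal, and by $(l-1)q-1$ further independent standard normal vectors.

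Let $Q$ project onto the orthogonal complement of these further vectors. It is a uniformly distributed projection, independent of $(y,\dot y,w)$. Thus $v_1^\top Qv_2=(1-s)v_1^\top v_2+o_P(n)$ for $v_1,v_2\in\{y,\dot y,w\}$. Moreover,
$$Q_l=Q-\frac{Qww^\top Q}{w^\top Qw}.$$
Since $|a_{<l}|^2\to S(s)-1$, we have
$$|w|^2/n\to S(s),\qquad(y^\top w/n)^2\to S(s)-1,\qquad\dot y^\top w/n\to0.$$
These limits and $(1-s)/S(s)=1-cs$ prove (11).

Combining (9)–(11) gives
$$
\limsup_n\ \sup_t\frac{\mathcal I_n(t)}n\le\sum_k(k+1)h_k^2+\|h_\perp\|_2^2\,\frac{\gamma'}L\sum_{l=1}^L\frac{(1-s_{l-1})\lambda_l^2(1-cs_{l-1})}{1+\lambda_l(1-cs_{l-1})}+C\epsilon,
$$
where $C$ does not depend on $\epsilon\le1$ or on the $\kappa_l$.

**Step 4: passage to the limit.** We have
$$S'(s)=\frac{c-1}{(1-cs)^2},\qquad1+S'(s)(1-cs)=\frac{c(1-s)}{1-cs}.$$
As $L\to\infty$, the Riemann sum in Step 3 therefore tends to
$$
\int_0^{\gamma'}\frac{(c-1)^2}{c(1-cs)^2}\,ds=\frac{(c-1)^2\gamma'}{c(1-c\gamma')}=\frac{(1-\gamma')\nu^2}{\nu+\gamma'}.
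$$
Apply (T3) and Step 2. Then let $\epsilon\to0$, $L\to\infty$, $\tau\to\infty$ and $\gamma'\uparrow\min(\gamma,1)$, in that order. For every nonzero $h\in C_c^\infty$ we obtain
$$
\liminf_n\mathcal M(\mathcal P_n)\ge\frac{\phi(z)^2h(z)^2}{\sum_{k\ge0}(k+1)h_k^2+J_\gamma\sum_{k\ge2}h_k^2}.
$$
By Cauchy–Schwarz and the density of $C_c^\infty$ in $\mathcal H$, the supremum of the right side is $V(J_\gamma)$. □

### A bound for normal scores

**Lemma 1.** *Let $\Phi_N$ be the empirical cdf of $N\ge2$ independent standard normal variables. There is a nonrandom function $d_N^*$ with*
$$\|d_N^*\|_2^2+\|d_N^*\|_4^4\le C(\log N)^3/N$$
*such that the following holds with probability at least $1-N^{-2}$. Whenever $|v-\Phi_N(w)|\le1/N$ and $\min(v,1-v)\ge1/(N+2)$, we have $|\Phi^{-1}(v)-w|\le d_N^*(w)$.*

**Proof.** Put $\bar u=\Phi(-|w|)$. Apply Bernstein's inequality at the points $\Phi^{-1}(i/N)$, and use monotonicity between them. With the stated probability, for all such $v$ and $w$,
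$$|v-\Phi(w)|\le C\{\sqrt{\bar u\log N/N}+\log N/N\}.$$
If $\bar u\ge C_1\log N/N$ and $C_1$ is large, the right side is at most $\bar u/2$. Since $(\Phi^{-1})'(v)\le C/\min(v,1-v)$, we may then take $d_N^*(w)=C\sqrt{\log N/(N\bar u)}$. Elsewhere take $d_N^*(w)=|w|+\sqrt{2\log(N+2)}$. Integration gives the moment bounds. □

### Proof of Theorem 2

Write $O_*(n^a)$ for a quantity that is $O_P(n^{a+\epsilon})$ for every $\epsilon>0$.

**Step 1: estimating the transformations has little effect on the slopes.** Almost surely, the transformed observations have the form
$$\tilde Y_i=Y_i+d_1(Y_i),\qquad \hat W_{ji}=W_{ji}+d_j(W_{ji}),$$
with functions $d_j$ determined by the pilot sample. Additive constants affect neither the slopes nor the $T_i$. We may therefore center each $d_j$ under $\Phi$.

Since $m/n_0^2\to0$, Lemma 1 shows that, with probability tending to one,
$$
\max_j\big(\|d_j\|_2^2+\|d_j\|_4^4\big)\le\delta^2:=C(\log n)^3n^{-9/10}.
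$$
Condition on a pilot sample with this property.

Let $D$ have the independent centered rows $D_i=(d_j(W_{ji}))_{j\ge2}$, $i\notin I_0$. By (T1),
$$
\|ED_iD_i^\top\|\le\Lambda_n\delta^2,\qquad E|D_i|^4\le(p\delta^2)^2+\Lambda_np\delta^2\le n^{1/5+o(1)}.
$$
The expected squared Frobenius norm of $D^\top D-ED^\top D$ is at most $nE|D_i|^4$. Hence $\|D\|=O_*(n^{3/10})$. The vector $(d_1(Y_i))_{i\notin I_0}$ has length $O_*(n^{1/20})$.

Let $\beta_l$ be the analogue of $\hat\beta_l$ computed from the true $(Y_i,W_i)$. By (T2), Assumption 2(3) and $\gamma_B<1$, the training sample covariance matrix of $W$ and its inverse have norm $O_*(1)$. The preceding bounds change this matrix, and the sample covariance with the response, by $O_*(n^{-1/5})$. Therefore

$$
|\beta_l|=O_*(1),\qquad|\hat\beta_l-\beta_l|=O_*(n^{-1/5}). \tag{12}
$$

**Step 2: scores within a fold.** In Steps 2–4, vectors and sums indexed by $i$ refer to a single fold. Lemma 1 gives $|\hat Y-Y|=O_*(1)$. Also $\max_i(|Y_i|+|\hat Y_i|)=O_*(1)$. For every fixed polynomial $f$,

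$$
|f(\hat Y)-f(Y)|=O_*(1),\qquad\sum_if(\hat Y_i)=N\int f\,d\Phi+O_*(1). \tag{13}
$$

The second relation is a deterministic Riemann sum estimate. It holds because $f\circ\Phi^{-1}$ has finitely many monotone pieces and grows at most like a power of a logarithm at the endpoints.

Expand $H_{k+1}/\sqrt{k+1}$, whose derivative is $H_k$, about each $\hat Y_i$. The sum of the second-order remainders is $O_*(1)$. For $k\ge2$, the polynomials $H_{k+1}$, $wH_k(w)$ and $H_k$ have mean zero. With $Y_c=Y-\bar Y\mathbf 1$, (13) thus gives

$$
H_k(\hat Y)^\top Y_c=\sum_i\frac{H_{k+1}(Y_i)}{\sqrt{k+1}}+O_*(1),\qquad k\ge2. \tag{14}
$$

**Step 3: replacement by the oracle predictor.** Condition on all data outside fold $l$. Up to a constant, $\hat\beta_l^\top\hat W_i-\beta_l^\top W_i$ equals
$$
\Delta_i=(\hat\beta_l-\beta_l)^\top W_i+\sum_j\hat\beta_{lj}d_j(W_{ji}).
$$
These variables are conditionally i.i.d. and centered. By (T1) and (12), $\|\Delta_i\|_2=O_*(n^{-1/5})$. For $k\ge2$, (T1) and Assumption 2(4) give
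$$
|E\{H_k(Y_i)\Delta_i\}|=\Big|\sum_j\hat\beta_{lj}r_j^k\int d_jH_k\,d\Phi\Big|\le\delta n^{-1/4}|\hat\beta_l|\,|r|=O_*(n^{-7/10}).
$$
Hölder's inequality gives $\|H_k(Y_i)\Delta_i\|_{3/2}\le\|H_k\|_6\|\Delta_i\|_2$. By (T4),
$$\sum_iH_k(Y_i)\Delta_i=O_*(n^{3/10})+O_*(n^{2/3-1/5})=o_P(\sqrt n).$$

Since $|\Delta|=O_*(n^{3/10})$, (13) allows us to replace $Y_i$ by $\hat Y_i$ in this sum and to center the $\Delta_i$. Let $T^o$ be the vector $(\beta_l^\top W_i)_i$, centered within the fold. We have shown that replacing $T$ by $T^o$ changes $\sqrt n\hat u_k$, $k\ge2$, by $o_P(1)$. By Cauchy–Schwarz, it also changes $\hat b$ and $\hat v$ by $o_P(1)$.

**Step 4: the oracle limit.** Put $\rho^2=\nu/(1+\nu)$ and $\beta=\Sigma^{-1}r$. In normal regression, $\Sigma^{1/2}(\beta_l-\beta)$ is spherically symmetric. Its squared length is distributed as
$$(1-r^\top\beta)\,\chi_p^2/\chi^2_{(B-1)N-p},$$
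with independent chi-squared variables. Consequently, in probability,
$$
\beta_l^\top r\to b:=\rho^2,\qquad\beta_l^\top(\Sigma-rr^\top)\beta_l\to\omega^2:=(1-\rho^2)\Big(\rho^2+\frac{\gamma_B}{1-\gamma_B}\Big).
$$
Direct substitution gives $b^2/\omega^2=J_{\gamma_B}$.

Write $T^o=b_lY_c+e_l$, with $e_l$ orthogonal to $\mathbf 1$ and $Y$. The conditional law of large numbers gives $b_l\to b$ and $|e_l|^2/N\to\omega^2$. Hence $\hat b\to b$ and $\hat v\to b^2+\omega^2$, which proves the assertion about $\hat J$.

The folds are dependent through the slopes. To deal with this, let $\mathcal G$ be generated by all the $Y_i$ and by the sample mean and covariance matrix of $(Y_i,W_i)$ in each fold. The quantities $\beta_l$, $b_l$ and $|e_l|$ are $\mathcal G$-measurable.

In each fold, multiply the matrix with rows $W_i^\top$ on the left by an orthogonal matrix that fixes $\mathbf 1$ and that fold's vector $Y$. This preserves the conditional law given the $Y_i$, leaves the generators of $\mathcal G$ unchanged, and rotates $e_l$. The matrices can be chosen separately in each fold. Given $\mathcal G$, the $e_l$ are therefore independent and uniform on spheres in the respective spaces $\{\mathbf 1,Y\}^\perp$.

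By (13), the projections of $H_2(\hat Y),\dots,H_K(\hat Y)$ on such a space have Gram matrix $N\{I+o_P(1)\}$. Represent each uniform direction as a normalized Gaussian vector, and use (14). This yields

$$
\sqrt n\,\hat u_k=b\,\zeta_k+\omega\,\eta_k+o_P(1),\qquad k=2,\dots,K, \tag{15}
$$

where the conditional law of $(\eta_2,\dots,\eta_K)$ given $\mathcal G$ tends to $N(0,I)$. The pilot observations contribute $o_P(1)$ to each $\zeta_k$.

**Step 5: conclusion.** Let $\zeta=\sqrt n\{F_{n1}(x)-F_1(x)\}$. The vector $(\zeta,\zeta_2,\dots,\zeta_K)$ is asymptotically normal. By (4), the limiting covariance of $\zeta$ and $\zeta_k$ is $-\phi(z)H_k(z)/(k+1)$. By (15), the scaled error of (5) is
$$
\zeta+\phi(z)\sum_{k=2}^KH_k(z)\frac{b(b\zeta_k+\omega\eta_k)}{b^2+(k+1)\omega^2}+o_P(1).
$$
In the limit, this is the residual from regressing $\zeta$ on the uncorrelated variables $b\zeta_k+\omega\eta_k$. Its variance is $V_K(b^2/\omega^2)$. □

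### Proof of Theorem 1: upper bound

For $\gamma\ge1$, use $F_{n1}(x)$. For $\gamma<1$, take $B$ large and truncate the correction in (5) at $\pm K/\sqrt n$. The scaled squared error is then uniformly integrable, because $E\zeta^4$ is bounded. By Step 5 above, the scaled risk has the same limit along every sequence in $\mathcal P_n$. The supremum of the scaled risk therefore has that limit too.

The untruncated scaled correction has a centered normal limit with variance at most $1/4$. Thus the effect of truncation on the limiting risk vanishes as $K\to\infty$. Letting $K,B\to\infty$ gives $\limsup_n\mathcal M(\mathcal P_n)\le V(J_\gamma)$. □

### Proof of Proposition 2

For the lower bound, use (8) with a single block, $q=p$ and $\lambda_1=\nu n/p$. There is no $\Gamma$, so the other variables are conditionally independent given the first. We have $|a|^2=\nu+O_P(p^{-1/2})$ and $\max_j|a_j|=O_P(\sqrt{\log p/p})$. Hence the prior concentrates on $\mathcal P_n^*$.

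By (7) and (9), the coefficient of $\|h_\perp\|_2^2$ in the information bound becomes
$$\lim_n\frac pn\,\frac{\lambda_1^2}{1+\lambda_1}=\frac{\nu^2}{\nu+\gamma}.$$
Applying (T3) and optimizing over $h$ as before proves the lower bound.

For $\gamma=\infty$, the empirical cdf attains it. For $\gamma<\infty$, redefine $\hat\beta_l$ and $\beta_l$ as the training sample covariance vectors between the regressors and the response. The bounds in Step 1 of the proof of Theorem 2 still give (12), now without a matrix inversion.

Here $\nu(R)=\sum_jr_j^2/(1-r_j^2)$, so $|r|^2\to\nu$. Let $s_Y^2$ be the sample variance of the training responses. Given these responses, $\beta_l$ is normal with mean $s_Y^2r$ and covariance $s_Y^2\operatorname{diag}(1-r_j^2)/\{(B-1)N\}$. The limits in Step 4 are therefore $b=\nu$ and $\omega^2=\nu+\gamma_B$. The remaining steps and the truncation argument are unchanged. □

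### Proof of Proposition 3

In the proof of Proposition 1, only the first coordinate of $\alpha_k$ is now free for $k\ge2$. Its information is $k+(R^{-1})_{11}=k+1+\nu(R)$, which gives the classical bound. The prior (8) uses normal margins for variables $2,\dots,m$, so the lower bound applies to the subclass. The upper bound is inherited from $\mathcal P_n$. □

## Appendix B. Asymptotic Variance of the MLE

We prove Proposition 4. Here $X_{1i}=Y_i$, and vectors refer to the whole sample. Let $Q$ project onto the orthogonal complement of $\mathbf 1$ and the other $p$ data columns.

The space $\mathcal S$ is closed under affine changes of $g$, so the mean and variance of $g(X_1)$ may be left free. Maximizing over the multivariate normal parameters leaves the criterion
$$\sum_i\log g'(Y_i)-\frac n2\log|Qg(Y)|^2 .$$
The estimate is $\Phi\{(\hat g(z)-\bar g)/s_g\}$, where $\bar g$ and $s_g$ are the sample mean and standard deviation of the $\hat g(Y_i)$.

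Put $c_n=n/|QY|^2$. Optimizing over the scale of $g$ shows that the maximizers agree, up to positive factors, with those of the concave function
$$
\ell(g)=\sum_i\log g'(Y_i)-\frac{c_n}2|Qg(Y)|^2 .
$$
Since $|QY|^2\sim\chi^2_{n-m}/\{1+\nu(R)\}$, we have $c_n\to(1+\nu)/(1-\gamma)$ in probability.

Given $Y$, the law of $Q$ is invariant under conjugation by orthogonal matrices that fix $\mathbf 1$ and $Y$. Write
$$QY=\frac{|QY|^2}{|Y_c|^2}\,Y_c+e.$$
Given $Y$ and $|e|$, the direction of $e$ is uniform in $\{\mathbf 1,Y\}^\perp$. Its length satisfies
$$c_n^2|e|^2/n=c_n-n/|Y_c|^2\to(\nu+\gamma)/(1-\gamma).$$

Let $\mathcal S_\perp$ consist of the elements of $\mathcal S$ orthogonal to $H_0$ and $H_1$. For $h\in\mathcal S_\perp$, the vector $h(Y)$ is within $O_P(1)$ of $\{\mathbf 1,Y\}^\perp$. The same invariance and $\operatorname{rank}Q=n-m$ give $|Qh(Y)|^2/n\to(1-\gamma)\|h\|_2^2$.

Define the inner product
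$$\langle h,f\rangle_\nu=\int\{h'f'+(1+\nu)hf\}\,d\Phi.$$
Elements of $\mathcal S_\perp$ have bounded derivatives of mean zero. For $\alpha\in\mathbb R$ and $h\in\mathcal S_\perp$, Taylor expansion therefore gives
$$
\ell\Big(\mathrm{id}+\frac{\alpha\,\mathrm{id}+h}{\sqrt n}\Big)-\ell(\mathrm{id})=U_n(h)-\alpha^2-\tfrac12\langle h,h\rangle_\nu+o_P(1),
$$
where
$$
U_n(h)=\frac1{\sqrt n}\sum_i\{h'(Y_i)-Y_ih(Y_i)\}-\frac{c_n}{\sqrt n}h(Y)^\top e .
$$
The linear form $U_n$ is asymptotically centered normal and asymptotically independent of $(\zeta_0,\zeta_1)$. Its limiting variance is

$$
\langle h,h\rangle_\nu+\frac{\gamma(1+\nu)}{1-\gamma}\|h\|_2^2. \tag{16}
$$

We now apply the convexity lemma of Hjort and Pollard (1993). Suppose that a concave random function on a Euclidean space equals, pointwise up to $o_P(1)$, a tight linear form minus a fixed positive definite quadratic form. Then its maximizer is within $o_P(1)$ of the maximizer of that approximation.

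It follows that $\hat\alpha=o_P(1)$, $\hat h=O_P(1)$ and $\hat h(z)=U_n(h^*)+o_P(1)$. Here $h^*\in\mathcal S_\perp$ is defined by $\langle h^*,h\rangle_\nu=h(z)$ for all $h\in\mathcal S_\perp$. Since $\hat h$ is orthogonal to $H_0$ and $H_1$, it changes $\bar g$ and $s_g$ by $o_P(n^{-1/2})$. The scaled estimation error is thus
$$\phi(z)\{U_n(h^*)-\zeta_0-z\zeta_1\}+o_P(1).$$

Finally, $h^*$ is the $\langle\cdot,\cdot\rangle_\nu$-orthogonal projection on $\mathcal S_\perp$ of
$$\sum_{k\ge2}\frac{H_k(z)}{k+1+\nu}\,H_k.$$
It converges to this function as $\mathcal S$ becomes dense. Substitution in (16) gives (6). □
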